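# A UNIFORM MARČENKO–PASTUR LAW: DATA-DEPENDENT WEIGHTS, ELLIPTICAL DISTRIBUTIONS AND CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

We consider covariance matrices of generalized elliptical data $v_i=\mu+\lambda_i\Gamma r_i$ when the dimension and the sample size $n$ are comparable. El Karoui described their limiting spectrum by a Marčenko–Pastur-type system, for $\lambda$ and $\Gamma$ independent of the $r_i$.

We prove that the system holds, in Kolmogorov distance, simultaneously for all $\lambda\in\mathbb R^n$ and all $\Gamma$ in any linear space spanned by $O(n)$ matrices of rank one. Observations and variables may therefore be weighted by arbitrary functions of the whole sample. No boundedness, tightness or moment assumption is made. The only hypothesis is a weak law for quadratic forms, which we show to be necessary.

As an application we obtain the spectrum of the sample correlation matrix of such data. For multivariate Cauchy samples its limit is random.

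## 1. Introduction

Large covariance matrices are seldom computed from raw data. Before estimating the risk of a portfolio, for instance, an analyst may divide each asset by its empirical volatility, downweight turbulent days and discard the assets that fail some screening rule. Each operation multiplies the rows or the columns of the data matrix by numbers that depend on the entire sample. We ask whether the predictions of random matrix theory survive this.

Those predictions go back to Marčenko and Pastur [13]. Theorem 2 of El Karoui [8] treats observations $v_i=\mu+\lambda_i\Gamma r_i$, where the $r_i$ are i.i.d. and satisfy a concentration inequality for convex Lipschitz functions. It characterizes the limiting spectrum by a system of two equations. The $\lambda_i$ and $\Gamma$ are assumed independent of the $r_i$, with convergent spectral distributions.

Hypotheses on quadratic forms suffice in place of Lipschitz concentration [4, 15]. Yaskov [19] needs only a weak law for them, and proves a converse for isotropic vectors [20]. His theorem lets $\lambda_i$ depend on its own $r_i$, and Xie [18] has recently given a moment-free converse in that setting. Under quantitative concentration, local laws are available [12]. In all of these results the weighted observations remain independent. Weights with further dependence have been handled when they have a special structure, as in [6, 22]. For correlation matrices, Theorem 1 of [8] concerns linear images of i.i.d. coordinates. Its moment assumption was lowered to four by Heiny [10], and to $2+\delta$ by Dörnemann and Heiny [7] when the population matrix has a sparse square root.

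Our main result, Theorem 1, removes every assumption on the weights. Outside a single event of super-exponentially small probability, El Karoui's system describes the spectrum for *all* row weights and *all* column scalings. The error is measured in Kolmogorov distance, so the statement is informative at every scale, even when the weights spread over many orders of magnitude. Theorem 2 shows that our hypothesis on the $r_i$ cannot be weakened.

For Gaussian data and bounded weights, uniformity follows from a net argument and concentration at speed $n^2$ [9]; see [2] for uniform results of this kind on Hessians. To our knowledge the general statement is new. There are two obstacles. First, under a weak law, Azuma's inequality ([8], Lemma 6) gives only $e^{-c\varepsilon^2n}$, which does not absorb a net of size $e^{Cn}$. Second, unbounded weights have no finite net. We improve the concentration in Lemma 1, and deal with the second obstacle through an entropy bound (Lemma 2) and a clipping inequality (Lemma 4).

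The row-by-row interpolation in Lemma 1 is a discrete form of the method of [13], and its moving shift resembles the barrier of [5]. Lemma 2 uses the tensor-power rank argument of Welch [17] and Alon [1].

Section 2 contains the uniform law and its converse. Section 3 applies it to correlation matrices. Two properties of the limit laws are proved in the Appendix.

## 2. Generalized elliptical data with arbitrary weights

Throughout, $n\to\infty$ and $p/n,\ d/n\in[1/\kappa,\kappa]$ for a fixed $\kappa\ge1$. We write $M'$ for the transpose and $F^M$ for the spectral distribution of $M$. The operator, Hilbert–Schmidt and trace norms are $\|M\|$, $\|M\|_{HS}$ and $\|M\|_1$. The Kolmogorov distance is $\|F-G\|_\infty$.

Let $r_1,\dots,r_n$ be independent copies of a vector $r\in\mathbb R^p$, whose law may depend on $n$. For $\lambda\in\mathbb R^n$ and a $d\times p$ matrix $\Gamma$, set
$$B(\lambda,\Gamma)=\frac1n\sum_{i=1}^n\lambda_i^2\,\Gamma r_ir_i'\Gamma'.$$

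**Condition (Q).** *There are deterministic orthogonal projections $\Pi$ of rank $p-o(n)$ such that, for every deterministic sequence of symmetric matrices with $\|A\|\le1$,*
$$n^{-1}(r'\Pi A\Pi r-\operatorname{tr}A)\to0\quad\text{in probability}.$$

In most examples $\Pi=I$. The limit laws are given by the following known result ([21]; see also [8, 16]).

**FACT 1.** *Let $c>0$, and let $H,\nu\ne\delta_0$ be probability measures on $[0,\infty)$. For $z\in\mathbb C^+$ the system*
$$b=\int\frac{t\,d\nu(t)}{1+ctw},\qquad w=\int\frac{\tau\,dH(\tau)}{\tau b-z}\tag{1}$$
*has a unique solution with $w\in\mathbb C^+$, and $m(z)=\int(\tau b-z)^{-1}dH(\tau)$ is the Stieltjes transform of a probability measure $F_{c,H,\nu}$.*

*Let $Z$ be an $n\times d$ matrix of independent random signs. Let $T,D\succeq0$ be deterministic, with $D$ diagonal. If $d/n\to c$, $F^T\Rightarrow H$ and $F^D\Rightarrow\nu$, then the spectral distribution of $T^{1/2}Z'DZT^{1/2}/n$ converges a.s. to $F_{c,H,\nu}$.*

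If $H$ or $\nu$ equals $\delta_0$, the convergence holds with $F_{c,H,\nu}=\delta_0$. We use two standard consequences. By a diagonal argument, $F_{c,H,\nu}$ is weakly continuous in $(c,H,\nu)$. If $H$ and $\nu$ are supported in $[0,a]$ and $[0,a']$, then $F_{c,H,\nu}$ is supported in $[0,aa'(1+\sqrt c)^2]$, and its mean is the product of theirs.

We write $F_{\lambda,\Gamma}$ for $F_{c,H,\nu}$ with
$$c=d/n,\qquad H=F^{\Gamma\Gamma'},\qquad \nu=\frac1n\sum_i\delta_{\lambda_i^2}.$$

Two ingredients of the proof may be useful elsewhere, so we present them first.

### 2.1. Super-exponential concentration of resolvent traces

Let $Y$ be an $n\times p$ matrix and $D=\operatorname{diag}(t_1,\dots,t_n)\succ0$. Let $T\succ0$ be $p\times p$, with eigenvalues $\tau_j$. Put
$$Q=(T^{-1}+Y'DY)^{-1},\qquad \widetilde Q=(D^{-1}+YTY')^{-1},$$
$$q_Y=\frac{\operatorname{tr}Q}n,\qquad \beta_Y=\frac{\operatorname{tr}\widetilde Q}n,\qquad u_Y=\frac{\operatorname{tr}(Y'DYQ)}n=\frac{\operatorname{tr}(YTY'\widetilde Q)}n.$$
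Thus $nu_Y$ is the sum of $x/(1+x)$ over the eigenvalues $x$ of $T^{1/2}Y'DYT^{1/2}$. The deterministic counterparts are the positive solutions of
$$\beta=\frac1n\sum_i\frac{t_i}{1+t_iq},\qquad q=\frac1n\sum_j\frac{\tau_j}{1+\tau_j\beta},\qquad u=q\beta.\tag{2}$$

These exist and are unique. Indeed, (2) says that $u=q\beta=\varphi(q)=\psi(\beta)$, where $\varphi(q)=n^{-1}\sum t_iq/(1+t_iq)$ and $\psi(\beta)=n^{-1}\sum\tau_j\beta/(1+\tau_j\beta)$. Both functions are increasing and concave and vanish at $0$. Hence $\varphi^{-1}(u)\psi^{-1}(u)/u$ increases strictly from $0$ to $\infty$ on $(0,\min(1,p/n))$.

Write $\mathbf f_Y(D,T)=(q_Y,\beta_Y,u_Y)$ and $\mathbf f(D,T)=(q,\beta,u)$, and give $\mathbb R^3$ the maximum norm. Replacing $(D,T)$ by $(aD,T/a)$ turns $(q,\beta)$ into $(q/a,a\beta)$ and preserves $u$ and $u_Y$. For $0<\eta<1$, call $(D,T)$ *$\eta$-regular* if both spectra lie in $[\eta,1/\eta]$.

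**LEMMA 1 (Fixed weights).** *Suppose that the rows $y_i'$ of $Y$ are independent and that, for some $\delta_n\to0$ and all symmetric $A$ with $\|A\|\le1$,*
$$\|y_i\|^2\le p/n+\delta_n,\qquad \mathbf E\,|y_i'Ay_i-n^{-1}\operatorname{tr}A|\le\delta_n.\tag{3}$$
*Fix $\eta$, $\varepsilon>0$ and $L>0$. For all large $n$, every deterministic $\eta$-regular pair satisfies*
$$P\big(|\mathbf f_Y(D,T)-\mathbf f(D,T)|>\varepsilon\big)\le e^{-Ln}.$$

PROOF. Constants depend only on $\eta$ and $\kappa$. Let $\gamma_i=t_i/(1+t_iq)$ and
$$Q_i=\Big(T^{-1}+\sum_{l\le i}t_ly_ly_l'+\frac1n\sum_{l>i}\gamma_l\,I\Big)^{-1},\qquad G_i=(Q_i^{-1}-t_iy_iy_i')^{-1}.$$
Then $Q_n=Q$, and $\operatorname{tr}Q_0=nq$ by (2). The matrix $G_i$ depends only on $y_1,\dots,y_{i-1}$, and $\|G_i\|,\|Q_i\|\le1/\eta$.

We follow $h_i=\operatorname{tr}(Q_iN_i)$, where $N_i=N_0+\sum_{l\le i}s_ly_ly_l'$, for the three choices
$$(N_0,s_l)=(I,0),\quad(0,t_l),\quad(0,t_l^2).$$
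In each case $0\preceq N_{i-1}\preceq\eta^{-1}G_i^{-1}$. So $A_i=G_iN_{i-1}G_i$ has norm at most $\eta^{-2}$.

Since $Q_{i-1}^{-1}=G_i^{-1}+(\gamma_i/n)I$, we have
$$G_i-Q_{i-1}=(\gamma_i/n)G_i^2-(\gamma_i/n)^2G_iQ_{i-1}G_i.$$
Combining this with the Sherman–Morrison formula for $Q_i-G_i$ gives
$$h_i-h_{i-1}=\frac{s_i\,y_i'G_iy_i-t_i\,y_i'A_iy_i}{1+t_i\,y_i'G_iy_i}+\frac{t_i}{1+t_iq}\,\frac{\operatorname{tr}A_i}n+O(1/n).$$
Let $e_i$ be the sum of $|y_i'Ay_i-n^{-1}\operatorname{tr}A|$ as $A$ runs over $G_i$ and the three versions of $A_i$. Let $g_i=|n^{-1}\operatorname{tr}Q_i-q|$. Then $|y_i'G_iy_i-q|\le e_i+g_{i-1}+O(1/n)$, and therefore
$$\Big|h_i-h_{i-1}-\frac{s_iq}{1+t_iq}\Big|\le C\,(g_{i-1}+e_i+1/n).\tag{4}$$

For the first choice, (4) gives $g_i\le(1+C/n)g_{i-1}+C(e_i+1/n)/n$, with $g_0=0$. Hence $\max_ig_i=O(\bar e)$, where $\bar e=(1+\sum e_i)/n$. Summing (4) for the second choice gives $u_Y=u+O(\bar e)$. For the third, the identity $\widetilde Q=D-DYQY'D$ gives
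$$\beta_Y=\frac1n\sum_i\Big(t_i-\frac{t_i^2q}{1+t_iq}\Big)+O(\bar e)=\beta+O(\bar e).$$

It remains to bound $\bar e$. By (3), $0\le e_i\le C$ and $\mathbf E(e_i\mid y_1,\dots,y_{i-1})\le C\delta_n$. For any fixed $a>0$, convexity of the exponential and successive conditioning give
$$\mathbf E\exp\Big(a\sum e_i\Big)\le(1+\delta_ne^{aC})^n=e^{o(n)}.$$
Markov's inequality, with $a$ large, finishes the proof. □

**REMARK 1 (Transfer).** Fix $n,p,D,T$, and let $Y_k$ be a $kn\times kp$ matrix of independent signs divided by $\sqrt{kn}$. These matrices satisfy (3) as $k\to\infty$. Lemma 1 therefore gives
$$\mathbf f_{Y_k}(D\otimes I_k,T\otimes I_k)\to\mathbf f(D,T)\quad\text{in probability}.$$
This lets us pass inequalities valid for every $Y$ from $\mathbf f_Y$ to $\mathbf f$. Together with Fact 1, it also shows that
$$u(D,T)=\frac pn\int\frac x{1+x}\,dF_{p/n,F^T,F^D}(x).\tag{5}$$

### 2.2. Entropy of a family of resolvents

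The next bound involves neither the size nor the conditioning of the matrices.

**LEMMA 2.** *Let $\mathcal G$ be a linear space of matrices with $p$ columns, spanned by $k\le ap$ matrices of rank one. For every $\varepsilon>0$, the set $\{(I+\Gamma'\Gamma)^{-1}:\Gamma\in\mathcal G\}$ contains an $\varepsilon\sqrt p$-net for $\|\cdot\|_{HS}$ with at most $e^{C(a,\varepsilon)p}$ elements.*

PROOF. Write $\Gamma(\theta)=\sum_{j\le k}\theta_j\Gamma_j$, with $\Gamma_j$ of rank one. Let $P_\theta$ be the orthogonal projection onto the column space of $\binom{I}{\Gamma(\theta)}$. Its upper left block is $(I+\Gamma(\theta)'\Gamma(\theta))^{-1}$.

Let $\omega(\theta)$ be the vector of $p\times p$ minors of $\binom{I}{\Gamma(\theta)}$, and let $\hat\omega=\omega/\|\omega\|$. If $\sigma_1,\dots,\sigma_p$ are the cosines of the principal angles between two such column spaces, the Cauchy–Binet formula gives
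$$\langle\hat\omega(\theta),\hat\omega(\tilde\theta)\rangle^2=\prod\sigma_i^2\le e^{-\sum(1-\sigma_i^2)}=e^{-\|P_\theta-P_{\tilde\theta}\|_{HS}^2/2}.\tag{6}$$

A determinant is affine along a direction of rank one, so $\omega$ has degree at most one in each $\theta_j$. The tensor power $\omega^{\otimes\ell}$ is thus a vector-valued polynomial with at most $M=(\ell+1)^k$ monomials. All the vectors $\hat\omega(\theta)^{\otimes\ell}$ lie in the span of its coefficients.

Take $N$ elements of our set at mutual distances at least $\varepsilon\sqrt p$. The Gram matrix $\mathcal K$ of the corresponding vectors $\hat\omega^{\otimes\ell}$ has unit diagonal and rank at most $M$. By (6),
$$N^2=(\operatorname{tr}\mathcal K)^2\le M\operatorname{tr}\mathcal K^2\le M\big(N+N^2e^{-\ell\varepsilon^2p/2}\big).$$
Choose $\ell$ with $\ell\varepsilon^2/2\ge a\log(\ell+1)+1$. Then $Me^{-\ell\varepsilon^2p/2}\le1/2$, so $N\le2M$. A maximal separated subset is the required net. □

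### 2.3. A uniform Marčenko–Pastur-type system

We can now state the main result.

**THEOREM 1.** *Assume (Q). For each $n$, let $\mathcal G$ be a deterministic linear space of $d\times p$ matrices spanned by at most $\kappa n$ matrices of rank one. Then, for every $\varepsilon>0$,*
$$\frac1n\log P\Big(\sup_{\lambda\in\mathbb R^n}\ \sup_{\Gamma\in\mathcal G}\ \|F^{B(\lambda,\Gamma)}-F_{\lambda,\Gamma}\|_\infty>\varepsilon\Big)\to-\infty.$$
*In particular, the supremum tends to $0$ a.s. The same holds for the centered sample covariance matrix of the vectors $v_i=\mu+\lambda_i\Gamma r_i$.*

The distance is lower semicontinuous in $(\lambda,\Gamma)$, so the supremum is measurable. Continuity of $F_{c,H,\nu}$ gives the following consequence.

**COROLLARY 1.** *In Theorem 1, let $\lambda$ and $\Gamma\in\mathcal G$ be random, with arbitrary dependence on $r_1,\dots,r_n$. Suppose that $d/n\to c$ and that, a.s., $F^{\Gamma\Gamma'}\Rightarrow H$ and $n^{-1}\sum\delta_{\lambda_i^2}\Rightarrow\nu$. The limits may be random. Then $F^{B(\lambda,\Gamma)}\Rightarrow F_{c,H,\nu}$ a.s.*

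Here are some situations covered by the theorem.

- *Distributions.* Condition (Q) holds for i.i.d. standardized coordinates [19] and for isotropic log-concave vectors [15]. It also holds for centered isotropic vectors satisfying Lemma 7, Lemma 8 or Corollary 3 of [8].
- *Weights on observations.* The $\lambda_i^2$ may come from a robust scatter estimator, a trimming rule or a volatility driven by the data. One also obtains the spectrum of the Hessian of a convex regression loss at all parameter values at once.
- *Weights on variables.* For any fixed $\Gamma_0$, the space $\{W\Gamma_0:W\text{ diagonal}\}$ is admissible. This covers every standardization and every variable selection procedure.
- *Filters.* More generally, $W$ may have $O(n)$ free entries in prescribed positions, as does a fitted whitening filter of bounded bandwidth.

Some restriction on $\mathcal G$ is needed. For Gaussian data with $d=p<n$, the choice $\Gamma=B(\mathbf 1,I)^{-1/2}$ gives $B(\mathbf 1,\Gamma)=I$. However, $F_{\mathbf 1,\Gamma}$ has no atom at $1$, by Fact 2 in the Appendix.

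**REMARK 2.** The convergence in Theorem 2 of [8] follows from Corollary 1. There $r$ has a covariance $\Sigma$ with $\|\Sigma\|\le\log p$, and centering $r$ is a rank-one change. On the eigenspaces of $\Sigma$ with eigenvalues below $1/\log p$, replace $r$ by an independent Gaussian vector with the same covariance. By the concentration results of [8] just quoted, the new vector is $\Sigma^{1/2}\tilde r$ with $\tilde r$ satisfying (Q), and the matrix with rows $r_i'$ has moved by $o(n)$ in $\|\cdot\|_{HS}$, a.s. Under the tightness assumed in [8], this does not affect the limit. Finally, $\Sigma^{1/2}$ and the factor $(d/p)^{1/2}$ used there are absorbed into $\Gamma$.

#### 2.3.1. Preliminaries

The three lemmas below are deterministic.

**LEMMA 3 (Continuity).** *For any $Y$ and any $\eta$-regular pairs,*
$$|\mathbf f_Y(D,T)-\mathbf f_Y(D_*,T_*)|\le2\eta^{-5}\Delta,\qquad\Delta=\frac{\|D-D_*\|_1+\|T-T_*\|_1}n.$$
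*The same bound holds for $\mathbf f$.*

PROOF. We have $\|Q\|\le1/\eta$ and $\eta Y'Y\preceq Q^{-1}$, so $\|YQ\|\le1/\eta$. The identity
$$Q-Q_*=Q(T_*^{-1}-T^{-1})Q_*+QY'(D_*-D)YQ_*$$
gives $\|Q-Q_*\|_1\le\eta^{-4}n\Delta$. The argument for $\widetilde Q$ is symmetric. For the last coordinate, use $nu_Y=p-\operatorname{tr}(T^{-1}Q)$. Remark 1 gives the claim for $\mathbf f$. □

For $M\succ0$, let $M^{[\eta]}$ be obtained by applying $x\mapsto\min(\max(x,\eta),1/\eta)$ to the eigenvalues of $M$.

**LEMMA 4 (Clipping).** *Let $K=\eta^{-1/2}$. For any $Y$, any diagonal $D\succ0$ and any $T\succ0$,*
$$|u_Y(D,T)-u_Y(D^{[\eta]},T^{[\eta]})|\le2\sqrt\eta\,(q_Y+\beta_Y)(D^{[\eta]},T^{[\eta]})+2\mathcal E_Y,$$
*where $\mathcal E_Y=n^{-1}\operatorname{tr}Y'Y-Ku_Y(I,I/K)$. The same bound holds without the subscripts $Y$, with*
$$\mathcal E=p/n-Ku(I,I/K)\le\kappa(1+\kappa)\sqrt\eta.$$

PROOF. Let $M=M_1+M_2\succ0$ and $E=E_1+E_2$, with all four summands positive semidefinite. We claim that
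$$\big|\operatorname{tr}[(M_2+E_2)(M+E)^{-1}]-\operatorname{tr}[M_2M^{-1}]\big|\le\operatorname{tr}[E(M+E)^{-1}].\tag{7}$$
The difference equals
$$\operatorname{tr}[E_2(M+E)^{-1}]-\operatorname{tr}[M_2(M^{-1}-(M+E)^{-1})].$$
Since $E_2\preceq E$ and $M_2\preceq M$, both traces lie between $0$ and the right side of (7). This proves the claim.

Let $Q,\widetilde Q$ be the resolvents at the clipped pair. We pass through the pair $D_1=\max(D,\eta)$, $T_1=\min(T,1/\eta)$.

To go from $(D,T)$ to $(D_1,T_1)$, use (7) with $M_1=T^{-1}$ and $M_2=Y'DY$. Here $E\preceq\eta(I+Y'Y)$, and
$$M+E=T_1^{-1}+Y'D_1Y\succeq Q^{-1}.$$
So $nu_Y$ changes by at most $\eta\operatorname{tr}[(I+Y'Y)Q]$.

To go from $(D_1,T_1)$ to the clipped pair, use (7) with $M_1=D_1^{-1}$ and $M_2=YT_1Y'$. Now $E\preceq\eta(I+YY')$ and $M+E=\widetilde Q^{-1}$. So $nu_Y$ changes by at most $\eta\operatorname{tr}[(I+YY')\widetilde Q]$.

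For $x\ge0$ we have $x\le K+x^2/(x+K)$. The sum of $x^2/(x+K)$ over the eigenvalues of $Y'Y$, or of $YY'$, is $n\mathcal E_Y$. Since $\|Q\|,\|\widetilde Q\|\le1/\eta$ and $\eta(1+K)\le2\sqrt\eta$, the first assertion follows. Remark 1 transfers it to $\mathbf f$.

Finally, let $\rho=p/n$. At $(I,I/K)$, system (2) gives $Ku=(\rho-u)(1-u)$. Hence $u\le\rho/K$ and $\mathcal E=u(1+\rho-u)\le\rho(1+\rho)/K$. □

**LEMMA 5 (Inversion at all scales).** *Given $\varepsilon,M>0$, there is $\delta>0$ with the following property. Let $F,G$ be probability measures on $[0,\infty)$, and suppose that $G$ has density at most $M/x$ on $(0,\infty)$. If*
$$\sup_{s>0}\Big|\int\frac x{x+s}\,d(F-G)(x)\Big|\le\delta,$$
*then $\|F-G\|_\infty\le\varepsilon$.*

PROOF. Otherwise there are counterexamples $F_k,G_k$ with $\delta_k\to0$. By right continuity, $|F_k(x_k)-G_k(x_k)|>\varepsilon$ at some $x_k>0$. The hypotheses are invariant under dilation, so we may take $x_k=1$.

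Extract weak limits on the compact space $[0,\infty]$. They give the same integral to $s/(x+s)$ for every $s>0$, so they coincide by uniqueness of Stieltjes transforms. The density bound shows that the common limit has no atom at $1$. Thus $F_k(1)-G_k(1)\to0$ along the subsequence, a contradiction. □

#### 2.3.2. Proof of Theorem 1

Call a sequence of events *negligible* if, for every $L$, its probability is eventually below $e^{-Ln}$.

• *Reduction to (3).* Changing the data matrix by a matrix of rank $k$ moves $F^{B(\lambda,\Gamma)}$ by at most $k/d$, whatever $\lambda$ and $\Gamma$ are ([3], Theorem A.44). In particular, centering is harmless.

By (Q), there is $\varepsilon_n\to0$ with $P(\|\Pi r\|^2>p+\varepsilon_nn)\to0$. Set
$$y_i=n^{-1/2}\,\Pi r_i\,\mathbf 1\{\|\Pi r_i\|^2\le p+\varepsilon_nn\}.$$
The projection is a change of rank $o(n)$. The number of rows set to zero is binomial with success probability $o(1)$, so the event that it exceeds a fixed fraction of $n$ is negligible. We may therefore replace $r_i$ by $\sqrt n\,y_i$.

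The $y_i$ satisfy (3). Indeed, (Q) and bounded convergence give $\mathbf E|y_i'Ay_i-n^{-1}\operatorname{tr}A|\to0$ along every sequence with $\|A\|\le1$. Applying this to near-maximizers gives uniformity in $A$.

• *Uniformity over clipped weights.* Fix a small $\eta$, and let
$$\mathcal T=\{\Gamma'\Gamma+\sigma I:\Gamma\in\mathcal G,\ \sigma>0\},$$
$$\mathcal S=\{(D^{[\eta]},T^{[\eta]}):D\succ0\text{ diagonal},\ T\in\mathcal T\}.$$
The set $\mathcal T$ is a cone. Each of its elements is $\tilde\Gamma'\tilde\Gamma$, where $\tilde\Gamma$ consists of an element of $\mathcal G$ stacked on a diagonal matrix. Such matrices form a space spanned by at most $\kappa n+p$ matrices of rank one, so Lemma 2 applies.

The matrix $T^{[\eta]}$ is obtained by applying a $4\eta^{-2}$-Lipschitz function to $(I+T)^{-1}$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant for $\|\cdot\|_{HS}$, and $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_{HS}$. Using a grid for $D^{[\eta]}$, we obtain a net of $\mathcal S$ for the distance $\Delta$, with mesh $\eta^6/8$ and at most $e^{C(\eta,\kappa)n}$ elements.

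Apply Lemma 1 with $\varepsilon=\eta/2$ at each point of the net, and then Lemma 3. Outside a negligible event,
$$\sup_{\mathcal S}|\mathbf f_Y-\mathbf f|\le\eta.\tag{8}$$
From now on we assume (8), and constants depend only on $\kappa$.

• *Balancing and removal of the clipping.* Take any diagonal $D\succ0$ and any $T\in\mathcal T$. At the clipped pair, $q$ or $\beta$ could be of order $1/\eta$, which would make Lemma 4 useless. We avoid this by rescaling first.

Let $(q_a,\beta_a)$ solve (2) at $((aD)^{[\eta]},(T/a)^{[\eta]})\in\mathcal S$. By Lemma 3, it is continuous in $a>0$. Let $(q^0,\beta^0)$ be the solution at $(I,I)$. Then $q^0\in[1/(2\kappa),\kappa]$ and $\beta^0\in[1/(1+\kappa),1]$.

For large $a$, the clipped pair is $(I/\eta,\eta I)$, so $(q_a,\beta_a)=(\eta q^0,\beta^0/\eta)$. For small $a$, we likewise have $(q_a,\beta_a)=(q^0/\eta,\eta\beta^0)$. If $\eta$ is small enough in terms of $\kappa$, then $q_a-\beta_a$ changes sign. Since $q_a\beta_a\le1$, there is an $a$ with
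$$q_a=\beta_a\le1.$$

Apply Lemma 4 to $(aD,T/a)$. By (8), $q_Y+\beta_Y\le4$ at the clipped pair. Since $(I,I/K)\in\mathcal S$, (3) and (8) also give $\mathcal E_Y\le\mathcal E+\delta_n+\sqrt\eta$. Once $\delta_n\le\sqrt\eta$, clipping therefore changes each of $u_Y$ and $u$ by at most $C\sqrt\eta$. The rescaling changes neither. Using (8) again,
$$\sup_{D\succ0\text{ diagonal}}\ \sup_{T\in\mathcal T}\ |u_Y(D,T)-u(D,T)|\le C\sqrt\eta.\tag{9}$$

• *Passage to distribution functions.* Let $\lambda\in\mathbb R^n$, $\Gamma\in\mathcal G$ and $s>0$. In (9), take
$$D=\operatorname{diag}(\lambda_i^2)+\sigma I,\qquad T=\Gamma'\Gamma/s+\sigma I,$$
and let $\sigma\to0$, using (5) and the continuity of $F_{c,H,\nu}$.

By (1), the restriction of $cF_{c,H,\nu}$ to $(0,\infty)$ depends on $(c,H)$ only through the restriction of $cH$ to $(0,\infty)$. We may thus exchange $(p/n,F^{\Gamma'\Gamma})$ for $(d/n,F^{\Gamma\Gamma'})$. This gives
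$$\Big|\int\frac x{x+s}\,d\big(F^{B(\lambda,\Gamma)}-F_{\lambda,\Gamma}\big)(x)\Big|\le C\sqrt\eta$$
for all $\lambda$, $\Gamma$ and $s$. By Fact 2(a), $F_{\lambda,\Gamma}$ has density at most $\sqrt\kappa/(\pi x)$ on $(0,\infty)$. Lemma 5, with $\eta$ small, proves the probability bound. The Borel–Cantelli lemma gives the almost sure statement. □

### 2.4. Necessity of condition (Q)

A special case of the conclusion of Theorem 1 already forces its hypothesis. The converses in [18, 20] also test the spectrum on projections. Here the freedom to choose $\lambda$ from the data lets us dispense with isotropy and with any assumption on $\|r\|$.

**THEOREM 2.** *Let $d=p$. Suppose that, for every deterministic sequence of orthogonal projections $\Gamma$,*
$$\sup_\lambda\|F^{B(\lambda,\Gamma)}-F_{\lambda,\Gamma}\|_\infty\to0\quad\text{in probability}.$$
*Then (Q) holds.*

PROOF. Let $K_0=(1+\sqrt\kappa)^2$. Suppose that, along a subsequence, projections $\Gamma$ satisfy
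$$P(r'\Gamma r\le\operatorname{tr}\Gamma-\varepsilon n)\ge2\varepsilon.$$
Let $\lambda_i$ be the indicator of this event for $r_i$. Then $k=\sum\lambda_i\ge\varepsilon n$ with probability tending to one. The law $F_{\lambda,\Gamma}$ is supported in $[0,K_0]$ and has mean $k\operatorname{tr}\Gamma/(np)$. The mean of $F^{B(\lambda,\Gamma)}$ is smaller by at least $\varepsilon k/p$. Integrating $\min(x,K_0)$ contradicts the hypothesis.

Every $A$ with $0\preceq A\preceq I$ is a convex combination of projections. Hence
$$\sup_{0\preceq A\preceq I}\mathbf E(\operatorname{tr}A-r'Ar)_+=o(n).\tag{10}$$

Now let $Y$ have rows $r_i'/\sqrt n$, and put
$$A_i=\Big(I+\frac1n\sum_{l\ne i}r_lr_l'\Big)^{-1},\qquad x_i=\frac{r_i'A_ir_i}n.$$
At $(I,I)$, system (2) gives $u=q/(1+q)=p/n-q$. The hypothesis and (5) give $u_Y-u\to0$ in probability. By the Sherman–Morrison formula,
$$u_Y=\frac1n\sum_i\frac{x_i}{1+x_i},\qquad\frac{\operatorname{tr}A_1}n=\frac pn-u_Y+O(1/n).$$
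Thus $n^{-1}\operatorname{tr}A_1-q\to0$ in probability, and $\mathbf E[x_1/(1+x_1)]-q/(1+q)\to0$. By (10), $x_1\ge q-o_P(1)$. Since $x/(1+x)$ is strictly increasing and $q$ is bounded, $x_1-q\to0$ in probability. Therefore $r_1'A_1r_1-\operatorname{tr}A_1=o_P(n)$.

The hypothesis also shows that all but $o_P(n)$ eigenvalues of $A_1$ are at least $a=1/(1+K_0)$. As $A_1$ is independent of $r_1$, Fubini's theorem provides deterministic realizations $A_*$ of $A_1$ with both properties. Let $\Pi$ be the spectral projection of $A_*$ on $[a,1]$.

If $0\preceq A\preceq I$, then both $a\Pi A\Pi$ and $A_*-a\Pi A\Pi$ lie between $0$ and $I$. Their quadratic forms, centered by their traces, have negative parts $o_P(n)$ by (10), and their sum is $o_P(n)$. So each is $o_P(n)$. Since $\operatorname{tr}\Pi A\Pi=\operatorname{tr}A+o(n)$, linearity gives (Q). □

## 3. Correlation matrices of generalized elliptical data

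Let $v_i=\mu+\lambda_i\Gamma r_i$ with $\Gamma$ deterministic, and let
$$S=\frac1n\sum_i(v_i-\bar v)(v_i-\bar v)'.$$
The sample correlation matrix is $R=WSW$, where $W=\operatorname{diag}(S_{jj}^{-1/2})$ and $0^{-1/2}$ is read as $0$. Apply Theorem 1 to the space of matrices obtained by rescaling the rows of $\Gamma$. Under (Q), for arbitrary $\lambda$ and $\Gamma$, it gives
$$\|F^R-F_{\lambda,W\Gamma}\|_\infty\to0\quad\text{a.s.}\tag{11}$$
Thus system (1) always describes $R$, provided the population covariance is normalized by the *sample* variances.

To make (11) explicit, assume from now on that $d/n\to c$, that $\Gamma\Gamma'$ has unit diagonal and that $F^{\Gamma\Gamma'}\Rightarrow H$. For diagonal matrices $V$, we will use the implication
$$F^V\Rightarrow\delta_1\quad\Longrightarrow\quad F^{V\Gamma\Gamma'V}\Rightarrow H.\tag{12}$$
To see it, change $o(d)$ entries of $V$ so that $\|V-I\|\to0$. The eigenvalues are then multiplied by factors $1+o(1)$.

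We first recover the classical equation, without any linear structure in $r$.

**COROLLARY 2.** *If (Q) holds, $\mathbf Err'=I$, $\lambda_i\equiv1$ and $\|\Gamma\|$ is bounded, then $F^R\Rightarrow F_{c,H,\delta_1}$ in probability.*

PROOF. Let $V$ be the coordinate projection onto the random set $J=\{j:S_{jj}<1-\varepsilon\}$. The law $F_{\mathbf 1,V\Gamma}$ has uniformly bounded support and mean $|J|/d$. The mean of $F^{VSV}$ is at most $(1-\varepsilon)|J|/d$. As in the proof of Theorem 2, the uniform law forces $|J|/d\to0$.

Hence $d^{-1}\sum\mathbf E(1-S_{jj})_+\to0$. Since $\mathbf ES_{jj}\le1$, we get $d^{-1}\sum\mathbf E|S_{jj}-1|\to0$. Now use (11) and (12). □

Heavy-tailed radii lead to a different answer.

**THEOREM 3.** *Let $r$ be standard Gaussian, or uniform on the sphere of radius $\sqrt p$. Let the $\lambda_i$ be i.i.d. with a fixed law, a.s. nonzero and independent of the $r_i$. Write $\nu$ for the law of $\lambda_1^2$, and $s_n=n^{-1}\sum\lambda_i^2$.*

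*(a) If $\mathbf E[\lambda_1^2\mathbf 1_{|\lambda_1|\le x}]$ is slowly varying, then $F^{s_nR}\Rightarrow F_{c,H,\nu}$ in probability.*

*(b) Suppose that $P(|\lambda_1|>x)$ is regularly varying with index $-\alpha\in(-2,0)$, and that $\Gamma\Gamma'=I$. Let $E_k$ be the arrival times of a unit Poisson process, and define the Poisson–Dirichlet weights*
$$\pi_k=\frac{E_k^{-2/\alpha}}{\sum_lE_l^{-2/\alpha}}.$$
*Let $H_\pi$ be the conditional law, given $\pi$, of $(\sum_k\pi_k\zeta_k^2)^{-1}$, where the $\zeta_k$ are independent standard normals. Then $F^{s_nR}$ converges in distribution to $F_{c,H_\pi,\nu}$. This measure is not a.s. constant, and it a.s. differs from $F_{c,\delta_1,\nu}$.*

The multivariate $t$ distribution falls under (a) with at least two degrees of freedom. With fewer, and identity scatter, it falls under (b). This includes the Cauchy case.

PROOF. Write $r_i=g_i$ or $r_i=\sqrt p\,g_i/\|g_i\|$, with $g_i$ standard Gaussian. Note that $\max_i|\,\|g_i\|^2/p-1|\to0$ in probability. Put
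$$\pi_{ni}=\frac{\lambda_i^2}{ns_n},\qquad U_j=\sum_i\pi_{ni}(\Gamma g_i)_j^2.$$
Then
$$S_{jj}/s_n=(1+o_P(1))U_j-(\bar v_j-\mu_j)^2/s_n,$$
with $o_P(1)$ uniform in $j$. The last term has conditional mean $1/n$ given $\lambda$. So the $S_{jj}/s_n$ and the $U_j$ have asymptotically the same empirical distribution. By scale invariance, (11) holds for $s_nR$ with $\sqrt{s_n}\,W$ in place of $W$.

In case (a), $\max_i\pi_{ni}\to0$ in probability [14]. Given $\lambda$, each $U_j$ has mean $1$ and variance at most $2\max_i\pi_{ni}$. The claim follows from (11) and (12).

In case (b), the decreasing rearrangement of $(\pi_{ni})$ converges in distribution to $\pi$ [11]. Since all these sequences sum to one, the convergence holds in $\ell^1$. Given $\lambda$, the $U_j$ are i.i.d., so their empirical distribution is asymptotically their conditional law. That law depends continuously on the weights in $\ell^1$, and its limit has no atom at $0$. The spectral distribution of $s_nW^2$ therefore converges in distribution to $H_\pi$. Now use (11) and the continuity of $F_{c,H,\nu}$.

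Finally,
$$\int x^{-2}dH_\pi(x)=1+2\sum_k\pi_k^2>1.$$
This quantity is not a.s. constant, because $\sum\pi_k^2<1$ while $\pi_1$ is arbitrarily close to $1$ with positive probability. Fact 2(b) gives the last assertion. □

## 4. Conclusion

The weak law for quadratic forms was known to give the Marčenko–Pastur equation for a given model. We have shown that, up to a subspace of dimension $o(n)$, it is equivalent to the validity of the equation for all reweightings of the sample at once. As far as the spectral distribution is concerned, weights computed from the data may be treated as if they had been fixed in advance.

Determining those weights remains a separate problem, and Theorem 3 shows that their distribution can stay random in the limit. Our results give no rate of convergence and do not locate extreme eigenvalues.

## APPENDIX

**FACT 2.** *(a) If $H$ and $\nu$ have compact support, then $F_{c,H,\nu}$ has density at most $1/(\pi\sqrt c\,x)$ on $(0,\infty)$.*

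*(b) For fixed $c$ and $\nu\ne\delta_0$, the map $H\mapsto F_{c,H,\nu}$ is injective on the measures $H\ne\delta_0$.*

PROOF. (a) We may assume that $H,\nu\ne\delta_0$. Set
$$I_1=c\int\frac{t^2\,d\nu(t)}{|1+ctw|^2},\qquad I_2=\int\frac{\tau^2\,dH(\tau)}{|\tau b-z|^2}.$$
As in the uniqueness argument of [8], imaginary parts in (1) give $-\operatorname{Im}b=I_1\operatorname{Im}w$ and $\operatorname{Im}w>-I_2\operatorname{Im}b$. Thus $I_1I_2<1$. By the Cauchy–Schwarz inequality, $I_1\ge c|b|^2$ and $I_2\ge|w|^2$. Hence
$$|1+zm(z)|=|wb|\le c^{-1/2}.$$
Since $1+zm(z)$ is the Stieltjes transform of $x\,dF_{c,H,\nu}(x)$, the inversion formula gives the bound.

(b) Approximate $(c,H,\nu)$ by parameters $(c_k,H_k,\nu_k)$ coming from positive definite pairs $(D_k,T_k)$. For $s>0$, let $(q_k,\beta_k,u_k)$ solve (2) at $(D_k,T_k/s)$. Then
$$u_k=\int\frac{tq_k}{1+tq_k}\,d\nu_k(t)=c_k\int\frac{\tau\beta_k}{s+\tau\beta_k}\,dH_k(\tau).$$
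By (5), $u_k\to u(s)=c\int x(x+s)^{-1}dF_{c,H,\nu}(x)$.

If $u(s)=0$, the first equality forces $q_k\to0$. Then $\beta_k$ stays away from $0$ by (2), which contradicts the second equality. So $u$ is positive. It is also continuous and tends to $0$ at infinity.

For large $s$, it follows that $q_k$ converges to the unique root $q(s)$ of $\int tq/(1+tq)\,d\nu=u(s)$. Also $\beta_k\to\beta(s)=u(s)/q(s)$. Therefore
$$c\int\frac{\tau\,dH(\tau)}{\tau+s/\beta(s)}=u(s).$$
The functions $u$ and $\beta$ are determined by $c$, $\nu$ and $F_{c,H,\nu}$. The function $s/\beta(s)$ is continuous, and it is nonconstant because $u$ is. Thus $\int\tau(\tau+x)^{-1}dH(\tau)$ is determined on an interval of values of $x$. This determines $H$. □
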